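# Nearly Optimal Parameterizations of Low-Rank Metriplectic Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of scalar functions that must be learned to uniformly approximate the operators of a nondegenerate metriplectic system is bounded from both sides. Suppose the state has dimension $n$, the friction has rank at most $r$, and the states of interest fill a compact set of dimension $d$, where $2d\le n$ and $r+d<n$. Let $N$ be the dimension of the set of admissible operator pairs at one state. In the worst case, the factorization used by neural metriplectic systems needs exactly $r+d$ columns rather than $r$, and hence more than $N+nd$ functions. A different output layer, exactly energy conserving and entropy stable but not claimed to be fast, needs only $N+d+2$. Conversely, every continuous output layer definable in an o-minimal structure needs at least $N+d-12\log_2 n-7$ functions in the worst case, and at least $N+d$ for infinitely many $n$. The lower bound follows from a reduction to the nonimmersion theory of real projective spaces.

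## 1 Introduction

Metriplectic, or GENERIC, systems (Morrison, 1986; Grmela and Öttinger, 1997) describe dissipative motion in a form that makes the first two laws of thermodynamics automatic. A state $x\in\mathbb R^n$ evolves by

$$\dot x=L\nabla E+M\nabla S,\qquad L^\top=-L,\quad M^\top=M\succeq0,\quad L\nabla S=M\nabla E=0, \tag{1}$$

so that the energy $E$ is constant and the entropy $S$ is nondecreasing. The data $L,M,E,S$ are *nondegenerate* on a set $K$ if neither gradient vanishes there.

To learn such a system with hard constraints, networks produce a list of scalar functions of the state, and a fixed output layer assembles these into operators obeying (1). Gruber et al. (2025) compare architectures by the length of this list. Their neural metriplectic systems (NMS) take

$$\tilde L=P^\perp_{\nabla\tilde S}\,A\,P^\perp_{\nabla\tilde S},\qquad \tilde M=P^\perp_{\nabla\tilde E}\,BDB^\top P^\perp_{\nabla\tilde E},$$

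where $P_a^\perp$ projects orthogonally onto $a^\perp$, $A$ is skew, $B$ is $n\times k$, and $D\succeq0$ is given by a Cholesky factor. Besides energy and entropy, this takes $\binom n2+nk+\binom{k+1}2$ functions. With $k$ equal to the rank $r$ of $M$, this scaling is described there as optimal.

Certainly $r$ columns suffice at each state. However, network outputs are continuous, and a continuous matrix field need not have continuous factors of the same rank. The present work measures the cost of continuity. Its baseline is the dimension of the set of admissible pairs $(L,M)$ at one state,

$$N=N_L+N_M,\qquad N_L=\binom{n-1}2,\qquad N_M=r(n-1)-\binom r2 .$$

The upper bounds hold on every compact set of Hausdorff dimension at most $d$. The lower bounds hold on an explicit $d$-dimensional set whenever

$$r,d\ge1,\qquad 2d\le n,\qquad r+d\le n-1. \tag{2}$$

**Contributions.** The following are proved for uniform approximation of nondegenerate operators. **(1)** NMS is universal with $r+d$ columns. With fewer, it approximates a certain smooth friction no better than the zero matrix does. **(2)** An explicit structure-preserving layer is universal with $N+d+2$ functions. **(3)** No tame layer (Definition 3.1) is universal with fewer than $N+d-12\log_2n-7$ functions, nor with fewer than $N+d$ when $\binom{n-r-1+d}{d}$ is odd. This is the main result. Thus, up to a logarithmic term, each dimension of the data set costs one function, whereas NMS pays more than $n$.

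These statements concern the operators, as does the approximation theorem of Gruber et al. (2025, Proposition 3.7). The velocity $\dot x$ does not determine the operators, and no lower bound is claimed for uniform approximation of the velocity alone. The friction is observable as the noise covariance in stochastic GENERIC, and also in the linearized dynamics at equilibrium (Section 5.2).

## 2 Previous and Related Work

**Factorized friction.** GNODE (Lee et al., 2021), GFINNs (Zhang et al., 2022) and NMS all write the friction as $BDB^\top$ with $B$ continuous. Later work includes neural operators with projected or factorized friction (Sulskis and Ravi, 2026a,b) and operator inference with full triangular factors (Parish et al., 2026). The only earlier lower bound for metriplectic parameterizations appears to be the informal observation that their size must be quadratic in $n$ (Gruber et al., 2025, Remark 3.3).

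**Topological obstructions.** It is classical that a rank $r$ bundle over a $d$-complex is spanned by $r+d$ sections, and that Stiefel–Whitney classes can rule out fewer (Milnor and Stasheff, 1974). Contribution (1) adapts this to fields of varying rank. Related obstructions arise for liquid crystal directors (Ball and Zarnescu, 2011) and for learned rotations (Zhou et al., 2019). In recent work on hard-constrained layers, the existence of a continuous lift is taken as a hypothesis (Bekele and D'Oria, 2026).

**Low-rank recovery.** Generic linear measurements identify almost every point of an $N$-dimensional variety once there are $N+1$ of them (Rong et al., 2021), and every point once there are $2N+1$ (Sauer et al., 1991). Contribution (2) uses the same kind of dimension count. Lower bounds for measurements have been derived from nonembedding theorems and nonsingular bilinear maps (Heinosaari et al., 2013; Wang and Xu, 2019). Those bounds concern a single injective encoder of the whole variety. Here each target has its own encoder, which need only be approximate, so they do not apply. Lemma A.4 is the new step that overcomes this.

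## 3 Formulation and Analysis

All results are proved in Appendix A. The symbol $|\cdot|$ denotes the Euclidean or spectral norm, and $1\le r\le n-1$ throughout.

### 3.1 Vector bundles

Write $\bar w(\xi)=w(\xi)^{-1}$ for the dual Stiefel–Whitney class of a real vector bundle. Two standard facts will be used. If a bundle $\xi$ of rank $j$ embeds in a trivial bundle of rank $k$, then $\bar w_i(\xi)=0$ for $i>k-j$. Also, a stably trivial bundle whose rank exceeds the dimension of its base is trivial. The tautological line bundle $\lambda$ over $\mathbb RP^d$ has $w(\lambda)=1+w$ with $w^d\ne0$, so $\bar w_d(\lambda)\neq0$.

The hard data set is Hopf's model of $\mathbb RP^d$. Regard $u\in S^d$ as a polynomial of degree at most $d$, and send $\pm u$ to $u^2/|u^2|\in S^{2d}$. This map is injective on $\mathbb RP^d$. It is an immersion, since $2uv$ is parallel to $u^2$ only when $v$ is parallel to $u$. It also misses the constant polynomial $-1$. Under (2), stereographic projection and scaling therefore give a smooth semialgebraic copy

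$$X_d\subset(-1,1)^{2d}\times\{0\}\subset\mathbb R^n$$

of $\mathbb RP^d$. It carries the rank $r$ bundle

$$\xi=\lambda\oplus\mathbb R^{r-1}\subset\mathbb R^{d+1}\oplus\mathbb R^{r-1}\subset\mathbb R^{n-1}=e_n^\perp .$$

Let $Q_x$ be the orthogonal projector onto $\xi_x$. Let $\rho$ be the nearest-point retraction of a tubular neighborhood onto $X_d$. Let $\chi:\mathbb R^n\to[0,1]$ be a smooth cutoff which is supported in that neighborhood and equals $1$ on $X_d$.

### 3.2 Learnable metriplectic operators

For nonzero $a,b\in\mathbb R^n$, the admissible pairs form the $N$-dimensional cone

$$\mathcal V(a,b)=\{(L,M)\in\mathrm{Skew}_n\times\mathrm{Sym}_n:\ Lb=0,\ Ma=0,\ M\succeq0,\ \operatorname{rank}M\le r\}.$$

*Data* on a compact set $K$ will mean functions $E,S$ that are $C^1$ near $K$ with nonvanishing gradients, together with a continuous field $(L,M)\in\mathcal V(\nabla E,\nabla S)$ on $K$. As in NMS, the Jacobi identity is not imposed. The lower bounds use only smooth systems with constant $L$, which do satisfy it.

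**Definition 3.1.** A *layer with $m$ learnable functions* is a continuous map

$$\Phi:\mathbb R^n\times(\mathbb R^n\setminus0)^2\times\mathbb R^m\to\mathrm{Skew}_n\times\mathrm{Sym}_n .$$

Its models are $(\tilde L,\tilde M)(x)=\Phi(x,\nabla\tilde E(x),\nabla\tilde S(x),\theta(x))$, where $\theta$ is continuous and $\tilde E,\tilde S$ are $C^1$ with nonvanishing gradients. The layer is *universal on $K$* if, for all data on $K$, its models approximate $L,M,E,S,\nabla E,\nabla S$ uniformly on $K$ to any accuracy. It is *tame* if it is definable in an o-minimal expansion of the real field.

Since $\Phi$ is continuous, universality is unchanged if $\theta,\tilde E,\tilde S$ must be two-layer tanh networks (Li, 1996). Trainable constants inside a layer count as components of $\theta$. Tameness covers every finite composition of arithmetic, exp, log, tanh, ReLU, eigenvalues, and minimization over semialgebraic sets (Wilkie, 1996; van den Dries, 1998). In particular, GNODE, GFINN and NMS are tame.

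### 3.3 Specific parameterizations

The first result gives the worst-case number of columns in NMS.

**Theorem 3.2.** (i) If $K$ is compact with Hausdorff dimension at most an integer $d$, then NMS with $k=\min\{r+d,n\}$ is universal on $K$.

(ii) Assume (2), and consider the smooth system on $\mathbb R^n$ with $E=x_n$, $S=x_1$, $L=0$ and $M(x)=\chi(x)Q_{\rho(x)}$. If $B$ is continuous with $k<r+d$ columns and $D$ is arbitrary, then

$$\sup_{X_d}|M-BDB^\top|\ \ge\ 1=\sup_{\mathbb R^n}|M| .$$

**Remark 3.3.** Part (ii) applies to NMS after absorbing the projector into $B$, and likewise to GNODE and GFINNs, whatever the size of the networks. The proof of Proposition 3.7 in Gruber et al. (2025) approximates an eigenvector factor $U\Lambda^{1/2}$ of $M$ by a network, which presumes that this factor can be chosen continuously. By Theorem 3.2, that proposition holds with $k=n$ but can fail with $k=r$.

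The extra $nd$ functions can be avoided by learning linear measurements of the operators instead of factors.

**Theorem 3.4.** Let $K$ be compact with Hausdorff dimension at most an integer $d$. For almost every linear map $G:\mathbb R^{n\times n}\to\mathbb R^{N+d+1}$, Algorithm 1 defines a semialgebraic layer with $N+d+2$ learnable functions which takes values in $\mathcal V(a,b)$ and is universal on $K$.

### 3.4 Limits of approximation

The main result shows that Theorem 3.4 leaves little room for improvement. The layer below may be designed for $K$, and its outputs need not satisfy any rank, positivity or degeneracy condition.

**Theorem 3.5.** Assume (2). If a tame layer with $m$ learnable functions is universal on a compact set $K\supseteq X_d$, then $m\ge N$ and

$$m\ \ge\ N+d-12\log_2n-7 .$$

If $\binom{n-r-1+d}{d}$ is odd, then $m\ge N+d$.

The binomial coefficient is odd whenever $n-r-1$ is a multiple of a power of two exceeding $d$. For each $r$ and $d$, the worst-case count is thus determined to within two for infinitely many $n$. Table 1 summarizes the comparison.

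| Layer | Learnable functions | Universal on $X_d$ |
|---|---|---|
| NMS, $k=r$ | $N+n-1+r(r+1)$ | No |
| NMS, least sufficient $k=r+d$ | more than $N+nd$ | Yes |
| Algorithm 1, generic $G$ | $N+d+2$ | Yes |
| Any tame layer | fewer than $N+d-12\log_2n-7$ | No |

*Table 1: Function counts under (2), excluding energy and entropy.*

The cube $[-1,1]^n$ contains $X_d$, so these obstructions persist on a convex domain.

**Corollary 3.6.** Let $r\le n-2$ and $d_0=\min\{\lfloor n/2\rfloor,n-1-r\}$. To be universal on $[-1,1]^n$, NMS needs at least $r+d_0$ columns. The least number of functions in a tame layer universal on this cube lies between $N+d_0-12\log_2n-7$ and $N+n+2$.

**Remark 3.7.** If only $M$ and $E$ are learned, Theorems 3.4 and 3.5 hold with $N_M$ in place of $N$. One simply deletes $L$, $S$ and their coordinates from the proofs. For rank one friction on the cube, NMS then needs more than $5n^2/8$ functions, while the optimum lies between $3n/2-O(\log n)$ and $2n+1$. For large $n$, no tame layer attains the $n+1$ functions that NMS allots to $M$ when $k=r=1$.

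**Remark 3.8.** Tameness cannot be dropped. Enumerate the matrix fields with rational polynomial entries as $W_j$, $j\in\mathbb Z$, and interpolate linearly to obtain $W_\theta$, $\theta\in\mathbb R$. With the retraction (3) below, $\Phi=R_{a,b}(W_\theta(x))$ is continuous and universal with $m=1$.

## 4 Algorithm

Identify a pair $(L,M)$ with the matrix $Z=L+M$. For a symmetric matrix $C$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$, let $T_r(C)$ be the positive part of $C-\max\{\sigma_{r+1},0\}I$. This extends the rank one retraction of Balan and Zou (2016). Define

$$R_{a,b}(W)=P_b^\perp\,\tfrac{W-W^\top}{2}\,P_b^\perp+T_r\Big(P_a^\perp\,\tfrac{W+W^\top}2\,P_a^\perp\Big). \tag{3}$$

The matrix $T_r(C)$ is positive semidefinite, has rank at most $r$, and vanishes on $\ker C$. Hence $R_{a,b}$ maps into $\mathcal V(a,b)$, and it fixes that cone pointwise. It is semialgebraic and locally Lipschitz in $(a,b,W)$.

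**Algorithm 1** (sketched metriplectic layer).

1. **Input:** gradients $a,b$ and network outputs $\theta=(y,\beta)\in\mathbb R^{N+d+1}\times\mathbb R$. The linear map $G$ is fixed.
2. For all $i,j$, compute
$$W_{ij}=\min_{|Y|\le|\beta|}\Big\{R_{a,b}(Y)_{ij}+|\beta|\,\big|GR_{a,b}(Y)-y\big|\Big\}.$$
3. **Output:** the skew and symmetric parts $\tilde L,\tilde M$ of $R_{a,b}(W)$.

Step 2 is a version of McShane's extension formula. Substituting $Y=\beta Y'$ turns it into a minimum over a fixed compact set, so the layer is continuous and semialgebraic. Step 3 enforces (1) for all network outputs. The minimization is nonconvex, and no claim is made about its running time or about the number of network weights.

## 5 Examples

### 5.1 Friction along a director

The smallest case of Theorem 3.2(ii) can be seen directly. Let $n=3$, and let $(x_1,x_2)=s(\cos2\varphi,\sin2\varphi)$ be a planar nematic order parameter. Its director $\nu=(\cos\varphi,\sin\varphi,0)$ is defined up to sign. Take $E=x_3$ and $M=\nu\nu^\top$, smoothly cut off near $s=0$. For any continuous column $B$, the product $B\cdot\nu$ changes sign as $\varphi$ runs from $0$ to $\pi$ around the unit circle. At some state, therefore, the model $BB^\top$ has no friction along the director.

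### 5.2 Relaxation to equilibrium

When energy and entropy are known, the column obstruction appears in the deterministic dynamics.

**Proposition 5.1.** Let $r,d\ge1$ and $2d+r+2\le n$. There is a smooth nondegenerate system on $\mathbb R^n$, with friction of rank at most $r$ and velocity $f$, having the following property. Every NMS with the same $E,S$ and fewer than $r+d$ columns has a velocity $\tilde f$ satisfying $|\nabla f-\nabla\tilde f|\ge1$ at some common equilibrium.

### 5.3 Moderate rank

Once the rank reaches about $n/9$, it gives no saving over friction of the maximal rank $n-1$.

**Proposition 5.2.** Let $9\le r\le n-2$ and $n\le9r-5$. There is a smooth nondegenerate system with $\operatorname{rank}M\le r$ and $|M|\le1$ such that $\sup_{[-1,1]^n}|M-BDB^\top|\ge1$ whenever $B$ is continuous with fewer than $n-1$ columns.

## 6 Conclusion

In the range (2), the worst-case number of learnable functions that a tame layer needs to uniformly approximate low-rank metriplectic operators is $N+d+O(\log n)$. The NMS factorization needs more than $N+nd$. Two questions remain open. On a full-dimensional cube with fixed $r$, the excess over $N$ is located only between $n/2-O(\log n)$ and $n+2$. It is also not known here whether the count in Theorem 3.4 can be reached by a layer that is cheap to evaluate.

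## A Proof of Theoretical Results

### A.1 Upper bounds

Here $\dim$ denotes Hausdorff dimension. It is not increased by locally Lipschitz maps or countable unions, and $\dim(\Delta\times\mathbb R^j)\le\dim\Delta+j$. The first lemma is a standard general position statement.

**Lemma A.1.** If $\Delta\subset\mathbb R^p\setminus0$ and $\dim\Delta<s$, then the kernel of almost every $s\times p$ matrix misses $\Delta$.

*Proof.* If $Gz=0$ and $z_i\ne0$, then column $i$ of $G$ is a smooth function of $z$ and the other columns. The exceptional matrices thus lie in finitely many locally Lipschitz images of subsets of $\Delta\times\mathbb R^{s(p-1)}$. These have dimension less than $sp$. ∎

Call data *regular* if $E,S$ are rational polynomials and $L+M=R_{\nabla E,\nabla S}(W)$ for a rational polynomial matrix field $W$. Regular data are countable in number and Lipschitz on $K$. They approximate arbitrary data, because polynomials are dense in $C^0$ and $C^1$ and (3) is a continuous retraction. It therefore suffices to approximate regular data.

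**Proof of Theorem 3.2(i).** Let the data be regular, and take $\tilde E=E$, $\tilde S=S$, $A=L$. If $k=n$, take $B=I$ and $D=M+\delta I$ with $\delta\downarrow0$.

Suppose $k=r+d$. Let $\Delta$ consist of the nonzero vectors $M(x)u$, where $x\in K$ and $u$ is a unit vector with at most $r$ nonzero entries. Then $\dim\Delta\le d+r-1$, and every nonzero vector in the range of any $M(x)$ is a multiple of an element of $\Delta$. Lemma A.1 gives $\Omega\in\mathbb R^{n\times k}$ such that $\Omega^\top$ is injective on each of these ranges. Use the regularized Nyström factors

$$B=M\Omega,\qquad D=(\Omega^\top M\Omega+\delta I)^{-1}.$$

Then $P^\perp_{\nabla E}B=B$, and $D$ has a continuous Cholesky factor because it is positive definite. The matrix $C=M^{1/2}\Omega$ has the same range as $M$, and

$$BDB^\top=M^{1/2}\,\big[C(C^\top C+\delta I)^{-1}C^\top\big]\,M^{1/2}.$$

As $\delta\downarrow0$, the bracket increases to the orthogonal projector onto that range. So $M-BDB^\top$ is positive semidefinite and its trace decreases pointwise to zero. By Dini's theorem the convergence is uniform. ∎

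**Proof of Theorem 3.4.** For regular data, write $Z=L+M$ and $\mathcal V_x=\mathcal V(\nabla E(x),\nabla S(x))$. Locally in $x$, smooth orthonormal frames of $\nabla E^\perp$ and $\nabla S^\perp$ identify $\mathcal V_x$ with a fixed finite union of manifolds of dimension at most $N$, one for each rank. Hence both

$$\{Z'-Z(x):x\in K,\ Z'\in\mathcal V_x\}\quad\text{and}\quad\bigcup_{x\in K}\mathcal V_x$$

have dimension at most $N+d$. By Lemma A.1 and countability, almost every $G$ has the following property for all regular data, all $x\in K$ and all $Z'\in\mathcal V_x$:

$$GZ'=GZ(x)\ \Rightarrow\ Z'=Z(x),\qquad GZ'=0\ \Rightarrow\ Z'=0. \tag{4}$$

Fix such a $G$, regular data, and $\varepsilon>0$. There is then a constant $\beta_0$ with

$$|Z'-Z(x)|\le\varepsilon+\beta_0|G(Z'-Z(x))|\qquad(x\in K,\ Z'\in\mathcal V_x). \tag{5}$$

Otherwise, choose $x_j,Z'_j$ violating (5) with $\beta_0=j$, and pass to a subsequence with $x_j\to x$. If $Z_j'$ has a convergent subsequence, its limit contradicts the first implication in (4). If $|Z'_j|\to\infty$, a limit point of $Z_j'/|Z_j'|$ contradicts the second.

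Now set $\theta(x)=(GZ(x),\beta)$ with a constant $\beta\ge\max\{\beta_0,\max_K|Z|\}$. Taking $Y=Z(x)$ in Step 2 gives $W_{ij}\le Z_{ij}(x)$, while (5) gives $W_{ij}\ge Z_{ij}(x)-\varepsilon$. As $\varepsilon\to0$, the output $R_{\nabla E,\nabla S}(W)$ therefore tends uniformly to $Z$. ∎

### A.2 Lower bounds for factorized friction

**Lemma A.2.** Let $\xi\subset X\times\mathbb R^n$ be a rank $r$ bundle over a compact manifold, with $\bar w_d(\xi)\ne0$. If $B:X\to\mathbb R^{n\times k}$ is continuous and $k<r+d$, then $B(x)^\top v=0$ for some $x\in X$ and some unit vector $v\in\xi_x$.

*Proof.* Otherwise $B^\top$ embeds $\xi$ in a trivial bundle of rank $k$. Since $d>k-r$, this forces $\bar w_d(\xi)=0$. ∎

**Proof of Theorem 3.2(ii).** The system satisfies (1) because $\xi_x\perp e_n$. For $x,v$ as in Lemma A.2, $v^\top(M-BDB^\top)v=1$. ∎

**Proof of Proposition 5.1.** Let $X$ be the copy of $\mathbb RP^d$ inside Hopf's model of $\mathbb RP^{d+1}$ in $\mathbb R^{2d+2}$. Its normal line bundle in that model is isomorphic to $\lambda$. Adding the next $r-1$ coordinate directions gives a bundle $\xi'\cong\lambda\oplus\mathbb R^{r-1}$ which is orthogonal to both $TX$ and $e_n$.

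Let $\phi$ be smooth, compactly supported, and equal to $\frac\kappa2\operatorname{dist}(\cdot,X)^2$ near $X$. Scale it so that $\kappa>0$ and $|\nabla\phi|<1$. Put $E=x_n$, $S=x_n-\phi$ and $L=0$. Let $M$ be $\kappa^{-1}$ times the projector onto $\xi'$, extended by retraction and cutoff. The degeneracy conditions give

$$f=-M\nabla\phi,\qquad\tilde f=(\tilde L-\tilde M)\nabla\phi .$$

On $X$ both velocities vanish, and their Jacobians are $-M\nabla^2\phi$ and $(\tilde L-\tilde M)\nabla^2\phi$. Lemma A.2 gives $x\in X$ and a unit vector $v\in\xi'_x$ with $\tilde Mv=0$. Since $v$ is normal to $X$, we have $\nabla^2\phi\,v=\kappa v$. Thus $v^\top\nabla f\,v=-1$, whereas $v^\top\nabla\tilde f\,v=\kappa\,v^\top\tilde Lv=0$. ∎

**Proof of Proposition 5.2.** Put $d=n-1-r$. If $2d\le n$, use Theorem 3.2(ii). Otherwise $r+1<d\le8r-6$, so $d=7s+t$ with $r-5\le t\le r+1$ and $1\le s\le r-1$.

Since $\mathbb RP^7$ is parallelizable, it embeds in $\mathbb R^{7+p}$ with trivial normal bundle for $p\ge8$. Hence $\mathbb RP^7\times\mathbb R^p$ embeds in $\mathbb R^{7+p}$. Starting from $\mathbb RP^t\subset\mathbb R^{2t}$, where $2t\ge8$, this embeds $X=(\mathbb RP^7)^s\times\mathbb RP^t$ in $\mathbb R^{d+t}\subseteq\mathbb R^n$. Scale it into the open cube.

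The sum of the $s+1$ tautological line bundles and $\mathbb R^{r-s-1}$ has rank $r$ and lies in $\mathbb R^{r+d}=e_n^\perp$. It has $\bar w_d\ne0$ by the product formula. The construction and proof of Theorem 3.2(ii) now apply to this bundle. ∎

### A.3 The lower bound for tame layers

Three published results are needed. Write $\mathbb S(\zeta)$ for the sphere bundle of $\zeta$. A continuous map from $\mathbb S(\zeta)$ to a sphere is *odd* if it is odd on each fiber.

**Theorem A.3.**

(a) (Hardt triviality; van den Dries, 1998, Chapter 9.) Let $\pi:\mathcal Z\to T$ be continuous and definable, and let $\mathcal Z_j\subset\mathcal Z$ be finitely many definable sets. Then $T$ has a finite definable partition with the following property. For each piece $T'$ and each $t_0\in T'$, there is a homeomorphism $h:T'\times\pi^{-1}(t_0)\to\pi^{-1}(T')$ such that $\pi h(t,z)=t$, and $h(t,z)\in\mathcal Z_j$ exactly when $z\in\mathcal Z_j$.

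(b) (Haefliger and Hirsch, 1962.) Let $\zeta$ have rank $J$ over a finite complex of dimension $d$, and let $2c\ge d+2$. If there is an odd map $\mathbb S(\zeta)\to S^{J+c-1}$, then $\zeta$ embeds in the trivial bundle of rank $J+c$.

(c) (Davis, 1984, Theorem 1.4; see Dugger and Isaksen, 2008, Proposition 2.4 and Theorem 2.7.) Let $s\ge1$ and $\max\{i,j\}<\mu=i+j-3s$. Suppose there is a continuous map $S^{2i}\times S^{2j}\to S^{2\mu-1}$ that is odd in each variable. Then, in $\mathbb Z[z]/(z^{3s+1})$, the element $\sum_{l=0}^{3s}(-1)^l\binom{\mu}{i-l}z^l$ is an integer combination of

$$2^{\lfloor l/2\rfloor+1}z^l(1-z)^{-\lceil l/2\rceil}\quad(0\le l\le2s),\qquad 2^{3s+1-l}z^l\quad(2s<l\le3s).$$

In (c), the generator $w_l$ of the cited presentation is written as $z^l$.

The next lemma is the key step. Its hypothesis supplies approximate lifts one target at a time, with no relation between the lifts of different targets. Tameness turns one of them into a continuous family of exact solutions, at the price of slightly moving the base point.

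**Lemma A.4.** Let $X\subset\mathbb R^n$ be a compact smooth semialgebraic manifold without boundary. Let $\Pi_x$, $x\in X$, be a continuous semialgebraic family of orthogonal projectors on a Euclidean space $H$, whose ranges form a bundle $\eta$. Let $U\subset X\times\mathbb R^p$ be definable, and let $\Psi:U\to H$ be continuous and definable with $\Psi(x,\theta)\in\eta_x$. Let $T\subset H$ be nonempty, open and semialgebraic.

Suppose that for every $t\in T$ and $\varepsilon>0$ there is a continuous $\theta:X\to\mathbb R^p$, with graph in $U$, such that

$$\sup_{x\in X}|\Psi(x,\theta(x))-\Pi_xt|<\varepsilon .$$

Then there is an odd map $\mathbb S(\eta\oplus\mathbb R^n)\to S^{p+n-1}$.

*Proof.* Choose $\kappa>0$ so that the nearest-point retraction is defined and continuous on the closed $\kappa$-neighborhood $X^\kappa$ of $X$. This retraction is semialgebraic. Pulling back $\Pi,U,\Psi$ and the maps $\theta$ along it, we may assume that the approximation hypothesis holds over $X^\kappa$.

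Choose $0<\delta<\kappa$ such that $|\Pi_x-\Pi_y|<1$ whenever $x,y\in X^\kappa$ and $|x-y|\le\delta$. Partition $X^\kappa$ into finitely many semialgebraic sets $A_j$ of diameter at most $\delta$. Apply Theorem A.3(a) to the projection onto $T$ of

$$\mathcal Z=\{(x,\theta,t)\in U\times T:\ \Psi(x,\theta)=\Pi_xt\},$$

with $\mathcal Z_j=\mathcal Z\cap\{x\in A_j\}$. Some piece of the partition has nonempty interior, so it contains a closed ball $\mathcal B$ with center $t_0$ and radius $\tau>0$. Let $h$ be the trivialization over this piece.

Take the map $\theta$ supplied for $t=t_0$ and $\varepsilon=\tau$, and set

$$t(x)=t_0+\Psi(x,\theta(x))-\Pi_xt_0 .$$

Then $t(x)\in\mathcal B$ and $\Pi_xt(x)=\Psi(x,\theta(x))$. Therefore $(x,\theta(x),t(x))$ lies in $\mathcal Z$, and it equals $h(t(x),z(x))$ for a continuous map $z$. Define continuous maps $y,\vartheta$ on $X^\kappa\times\mathcal B$ by

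$$h(t,z(x))=(y(x,t),\vartheta(x,t),t).$$

Since $h$ takes values in $\mathcal Z$ and respects each $\mathcal Z_j$,

$$\Psi(y(x,t),\vartheta(x,t))=\Pi_{y(x,t)}\,t,\qquad|y(x,t)-x|\le\delta. \tag{6}$$

By radial scaling, identify $\mathbb S(\eta\oplus\mathbb R^n)$ with the triples $x\in X$, $u\in\eta_x$, $v\in\mathbb R^n$ satisfying $\max\{|u|/\tau,|v|/\kappa\}=1$. Let $y_\pm,\vartheta_\pm$ be the values of $y,\vartheta$ at $(x\pm v,t_0\pm u)$, and put

$$g(x,u,v)=(\vartheta_+-\vartheta_-,\ y_+-y_-)\in\mathbb R^{p+n}.$$

This map is continuous and odd in $(u,v)$. Suppose it vanishes, and write $y=y_+=y_-$. By (6), $y$ is within $\delta$ of both $x+v$ and $x-v$. Hence $|y-x|\le\delta$ and $|v|\le\delta<\kappa$, which forces $|u|=\tau$. Since also $\vartheta_+=\vartheta_-$, (6) gives $\Pi_y(t_0+u)=\Pi_y(t_0-u)$, so $\Pi_yu=0$. But then

$$|u|=|(\Pi_x-\Pi_y)u|<|u|,$$

a contradiction. Thus $g/|g|$ is the required map. ∎

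**Proof of Theorem 3.5.** Put $q=n-r$ and $c=m-N$. By (2), $q\ge d+1$.

*Step 1: a family of test systems.* Let $O=\{a\in\mathbb R^n:a_n>0\}$. For $a\in O$, let $F_a$ be the $n\times(n-1)$ orthonormal frame of $a^\perp$ obtained by Gram–Schmidt from $P_a^\perp e_1,\dots,P_a^\perp e_{n-1}$. It is continuous and semialgebraic in $a$. Regard $Q_x$ as acting on $\mathbb R^{n-1}$, and set

$$H=\mathbb R^n\times\mathbb R^n\times\mathrm{Skew}_{n-1}\times\mathrm{Sym}_{n-1},$$

$$\Pi_x(a,b,\Lambda,Y)=\big(a,b,\Lambda,\ Y-(I-Q_x)Y(I-Q_x)\big).$$

Each $\Pi_x$ is an orthogonal projector for the Frobenius inner product. Let $T\subset H$ be the open set where $a,b\in O$ and $Y\succ0$. For $t=(a,b,\Lambda,Y)\in T$ and $x\in X_d$, define

$$C(x)=YQ_x\,(Q_xYQ_x+I-Q_x)^{-1}\,Q_xY .$$

This matrix is smooth in $x$, positive semidefinite, and of rank $r$. It satisfies $CQ_x=YQ_x$. By symmetry, $C-Y=(I-Q_x)(C-Y)(I-Q_x)$, and so

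$$\Pi_x(a,b,\Lambda,C(x))=\Pi_xt. \tag{7}$$

Associate to $t$ the system

$$E=a\cdot x,\qquad S=b\cdot x,\qquad L=F_b\Lambda F_b^\top,\qquad M=\chi(x)\,F_aC(\rho(x))F_a^\top .$$

It is smooth and nondegenerate on $\mathbb R^n$, it satisfies (1), and its friction has rank at most $r$.

*Step 2: an odd map.* On $U=X_d\times O\times O\times\mathbb R^m$, define

$$\Psi(x,a,b,\theta)=\Pi_x\big(a,b,F_b^\top\tilde LF_b,F_a^\top\tilde MF_a\big),\qquad(\tilde L,\tilde M)=\Phi(x,a,b,\theta).$$

This map is continuous and definable. By universality, some sequence of models converges on $X_d$ to the test system of $t$. Their gradients eventually lie in $O$, and by (7),

$$\Psi(x,\nabla\tilde E(x),\nabla\tilde S(x),\theta(x))\to\Pi_xt$$

uniformly on $X_d$. So Lemma A.4 applies with $p=m+2n$.

The bundle $\eta$ is the sum of $\mathrm{Sym}^2\xi$, $\xi\otimes\xi^\perp$, and a trivial bundle of rank $2n+N_L$, where $\xi^\perp$ is taken in $\mathbb R^{n-1}$. Its rank is $2n+N$. Hence $\zeta=\eta\oplus\mathbb R^n$ has rank $J=N+3n$, and there is an odd map

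$$\mathbb S(\zeta)\to S^{J+c-1}. \tag{8}$$

In $KO(X_d)$ we have $\xi=\lambda+r-1$, $\xi^\perp=q-\lambda$ and $\lambda^2=1$. Modulo trivial bundles, $\mathrm{Sym}^2\xi=(r-1)\lambda$ and $\xi\otimes\xi^\perp=(q-r+1)\lambda$. Thus $\zeta$ is stably equivalent to $q\lambda$.

*Step 3: mod 2 cohomology.* The Borsuk–Ulam theorem on one fiber of (8) gives $c\ge0$. Let $\gamma$ be the first Stiefel–Whitney class of the tautological line bundle over the projectivization of $\zeta$. By (8), $\gamma$ is pulled back from $\mathbb RP^{J+c-1}$, so $\gamma^{J+c}=0$.

The cohomology of the projectivization is free over $H^*(X_d;\mathbb Z/2)$ on $1,\gamma,\dots,\gamma^{J-1}$, with the relation $\sum_iw_i(\zeta)\gamma^{J-i}=0$. By induction on $i$, the coefficient of $\gamma^{J-1}$ in $\gamma^{J-1+i}$ is $\bar w_i(\zeta)$. Therefore $\bar w_i(\zeta)=0$ for all $i>c$. On the other hand,

$$\bar w(\zeta)=(1+w)^{-q},\qquad\bar w_d(\zeta)=\binom{q-1+d}{d}w^d .$$

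So $c\ge d$ when this coefficient is odd.

*Step 4: all dimensions.* Let $s=\lfloor\log_2n\rfloor$. If $d\le12s+7$, the claimed bound follows from $c\ge0$. Assume $d\ge12s+8$, and suppose for a contradiction that $c\le c':=d-6s-3$.

Since $2c'\ge d+2$, Theorem A.3(b) and (8) embed $\zeta$ in a trivial bundle with a complement $\nu$ of rank $c'$. The bundle $q\lambda\oplus\nu$ is stably trivial and has rank greater than $d$, so it is trivial. This gives a bundle embedding $\lambda\otimes\mathbb R^q\to\mathbb R^{q+c'}$. Evaluating it at $u\otimes v$ and normalizing gives a map

$$S^d\times S^{q-1}\to S^{q+c'-1}$$

that is odd in each variable.

Put $i=\lfloor d/2\rfloor$, $j=\lfloor(q-1)/2\rfloor$ and $\mu=i+j-3s$. Then $3s<i\le j<\mu$ and $2\mu\ge q+c'$. Restricting the domain and enlarging the target sphere, we may apply Theorem A.3(c).

The following computation recovers Davis's binomial criterion. For $F\in\mathbb Z[z]/(z^{3s+1})$, let $\ell(F)$ be the coefficient of $z^{2s}$ in $(1-z)^sF$. Consider its values on the generators in Theorem A.3(c).

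- For $l<2s$, the polynomial $z^l(1-z)^{s-\lceil l/2\rceil}$ has degree $s+\lfloor l/2\rfloor<2s$, so the value is $0$.
- For $l=2s$, the value is $2^{s+1}$.
- For $l>2s$, the value is $0$.

Consequently $2^{s+1}$ divides

$$\ell\Big(\sum_l(-1)^l\binom\mu{i-l}z^l\Big)=\sum_{l=0}^s\binom sl\binom{\mu}{i-2s+l}=\binom{\mu+s}{i-s},$$

where the last equality is Vandermonde's identity. This binomial coefficient is nonzero. By Kummer's theorem, any power of two dividing it is at most $\mu+s$. However, $\mu+s\le i+j<n<2^{s+1}$, a contradiction.

Hence $c\ge d-6s-2$ when $d\ge12s+8$. In all cases $c\ge d-12\log_2n-7$, as claimed. ∎

**Proof of Corollary 3.6.** The integer $d_0$ satisfies (2), and $X_{d_0}\subset[-1,1]^n$. Apply Theorems 3.2(ii) and 3.5 with $d=d_0$, and Theorem 3.4 with $d=n$. ∎
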